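# A Short Proof of a Corrected Convergence Theorem for Projected Quasi-Newton Nonnegative Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative least squares problems are often solved by projecting a quasi-Newton step onto the nonnegative orthant. Kim, Sra, and Dhillon stated that their method of this kind converges, under either of two step-size rules, whenever the data matrix has full column rank. That statement cannot be proved at full strength: a $2\times2$ example refutes it for both rules. We give a short, self-contained proof of a corrected theorem. Assume full column rank, and let the scaling matrices have eigenvalues in an interval $[\mu,L]$ with $\mu>0$, as BFGS matrices always do for this problem. Then the unmodified method with Armijo backtracking converges if the backtracking factor exceeds $\big((\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)\big)^2$. This threshold is exact over the class of such problems and scalings. No restriction on the factor is needed if the line search also tries the breakpoints of the projection arc.

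## 1 Introduction

Fitting a linear model whose parameters cannot be negative leads to the Nonnegative Least Squares (NNLS) problem

$$\text{minimize}\quad f(x)=\tfrac12\|Ax-b\|^2\qquad\text{subject to}\quad x\ge0. \tag{1.1}$$

Throughout, $A\in\mathbb R^{m\times n}$ has full column rank. Hence (1.1) has exactly one stationary (KKT) point $x^*$, its minimizer.

The PQN-NNLS algorithm of Kim, Sra, and Dhillon [5] freezes the variables that are zero and have a positive partial derivative. It takes a projected quasi-Newton step in the others. The step-size comes from the Armijo rule along the projection arc (APA) or from limited minimization (LM). The main theorem of [5], its Theorem 1, asserts that under either rule every limit point of the iterates is stationary.

**That assertion is false.** We therefore do not prove it as stated. We refute it, and give a short proof of its conclusion under a hypothesis that we show to be sharp.

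### 1.1 Previous approaches

Convergence arguments for methods of this type fall into two groups.

The first group enlarges the set of frozen variables. Bertsekas [1] pointed out that the exact set is discontinuous at the boundary, which invites jamming, and gave special treatment to variables within $\epsilon$ of their bounds. The analyses of Ferry, Gill, Wong, and Zhang [3] and of Wu and Xie [9] use similar enlargements. These results concern algorithms other than PQN-NNLS.

The second group keeps the exact set, and includes [5] and its journal successor [6]. The proof in [5] passes through four lemmas. The fourth treats the limit of a sequence of positive numbers $\epsilon_k$ as positive. This step is invalid, and the example in Section 3.1 contradicts that lemma. We know of no earlier valid proof for the iteration of [5].

Several of our ingredients are classical. Counting the variables that reach their bounds is the usual active-set argument, as in Polyak [8]. The line searches of Moré and Toraldo [7] and of Birgin and Martínez [2] try the step to the first breakpoint. Lemma 1 is a form of Fletcher's observation on quasi-Newton updates for quadratics [4], and Lemma 2 is a form of the Kantorovich inequality. Xie [10] constructs self-similar failing BFGS trajectories in the different setting of nonsmooth functions. The attributions to [2, 4, 7, 8] are from memory. No proof below relies on a cited result.

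### 1.2 Contributions

Our first contribution is a short convergence proof (Theorem 1), for full column rank and scaling matrices with eigenvalues in $[\mu,L]$. It covers the unmodified APA rule when the backtracking factor exceeds an explicit threshold. It also covers every factor once at most $n$ breakpoints are added to the trial steps. A version of LM with an adaptive inner step follows (Corollary 1). The proof needs only one identity, one inequality, and the pigeonhole principle.

Our second contribution is to show that some such correction is unavoidable. For every choice of their parameters, both original rules fail on some two-variable problem. The threshold cannot be lowered, or even attained (Theorem 2).

### 1.3 Summary

Section 2 describes the method and proves convergence. Section 3 gives the counterexamples, and Section 4 concludes.

### Notation

We write $Q=A^TA$ and $g=\nabla f(x)$. The projection onto $\mathbb R^n_+$ is $[\,\cdot\,]_+$, the norm is Euclidean, and $\preceq$ is the semidefinite order. The index $k$ counts iterations and is dropped when only one iteration is involved.

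## 2 Algorithms and Theory

### 2.1 Overview of the method

At an iterate $x\ge0$, the *fixed* set is $I=\{i: x_i=0,\ g_i>0\}$, and its complement $F$ is the *free* set. The point $x$ is stationary exactly when $g_F=0$, in which case the iteration stays at $x$. Given a symmetric positive definite scaling matrix $S$, the method sets

$$d_F=-S_{FF}\,g_F,\qquad d_I=0,\qquad u(\beta)=[x+\beta d]_+-x,\qquad x^{\rm new}=x+\alpha\,u(\beta).$$

Define the *breakpoint* $t_i=x_i/|d_i|$ if $d_i<0$, and $t_i=\infty$ otherwise. Put $p_i=-g_id_i$. Since $u_i(\beta)=\min(\beta,t_i)\,d_i$, we have $\|u(\beta)\|\le\beta\|d\|$ and

$$D(\beta):=-g^Tu(\beta)=\beta\sum_i\min(1,t_i/\beta)\,p_i . \tag{2.1}$$

Since $f$ is quadratic,

$$f(x)-f(x+\alpha u(\beta))=\alpha D(\beta)-\tfrac12\alpha^2\|Au(\beta)\|^2. \tag{2.2}$$

### 2.2 Implementation details

#### 2.2.1 Line search

Fix $\sigma>0$, $s\in(0,1)$ and $\tau\in(0,\frac12)$. The Armijo test of [5] is $f(x)-f(x+u(\beta))\ge\tau D(\beta)$. By (2.2), it is equivalent to

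$$(1-\tau)\,D(\beta)\ \ge\ \tfrac12\|Au(\beta)\|^2. \tag{2.3}$$

Consider the sets of trial steps $T=\{\sigma,\sigma s,\sigma s^2,\dots\}$ and $T^+=T\cup\{t_i:0<t_i<\sigma\}$. The first two rules below are those of [5], and the last two are our modifications.

- **APA.** Take $\alpha=1$ and the largest $\beta\in T$ satisfying (2.3).
- **LM.** Keep $\beta>0$ constant, and let $\alpha$ minimize $f(x+\alpha u(\beta))$ over $[0,1]$.
- **APA⁺.** Proceed as in APA, with $T^+$ in place of $T$.
- **LM⁺.** Take the largest $\beta\in T^+$ with $D(\beta)\ge\tau\beta\sum_ip_i$, and choose $\alpha$ as in LM.

The backtracking searches terminate at any non-stationary $x$. Indeed, if $t_i=0$, then $i$ is free with $x_i=0$ and $d_i<0$, so $g_i\le 0$ and $p_i\le0$. For $\beta$ below all positive breakpoints, (2.1) therefore gives
$$D(\beta)\ge\beta\sum_ip_i=\beta\,g_F^TS_{FF}g_F>0,$$
while $\|Au(\beta)\|^2=O(\beta^2)$.

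#### 2.2.2 Gradient scaling

With $u=x^{k+1}-x^k$ and $w=Qu$, the BFGS update used in [5] can be written as

$$S^{k+1}=V^TS^kV+\frac{uu^T}{u^Tw},\qquad V=\mathrm{Id}-\frac{wu^T}{u^Tw}. \tag{2.4}$$

The update is skipped if $u=0$. It satisfies $S^{k+1}w=u$ and maps $Q^{-1}$ to itself. Any positive definite $S^0$ is allowed, the default being the identity.

### 2.3 Convergence

We assume that all the $S^k$ have their eigenvalues in an interval $[\mu,L]$ with $\mu>0$, and we set

$$s_*=\Big(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^2<1 .$$

Lemma 1 shows that this assumption is automatic for BFGS. Lemma 2 bounds the negative terms in (2.1). Theorem 1 then shows that a very short accepted step would force the preceding trial step to be acceptable as well.

**Lemma 1 (Bounded scaling).** *Choose $0<c_1\le1\le c_2$ with $c_1Q^{-1}\preceq S^0\preceq c_2Q^{-1}$. Under (2.4), every $S^k$ obeys the same bounds. Hence one may take $\mu=c_1/\lambda_{\max}(Q)$ and $L=c_2/\lambda_{\min}(Q)$.*

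*Proof.* If $S^k\preceq c_2Q^{-1}$, then
$$S^{k+1}\preceq c_2\Big(V^TQ^{-1}V+\frac{uu^T}{u^Tw}\Big)=c_2Q^{-1}.$$
The lower bound is proved in the same way. ∎

**Lemma 2 (Negative terms).** *Let $P=\sum_i\max(p_i,0)$ and $N=\sum_i\max(-p_i,0)$. Then $P-N\ge\mu\|g_F\|^2$ and $N\le s_*P$.*

*Proof.* The matrix $S_{FF}$ has its eigenvalues in $[\mu,L]$, and $P-N=g_F^TS_{FF}g_F$. This gives the first claim. Also $S_{FF}^2+L\mu\,\mathrm{Id}\preceq(L+\mu)S_{FF}$, so

$$2\sqrt{L\mu}\,(P+N)\le\|d\|^2+L\mu\|g_F\|^2\le(L+\mu)(P-N).$$

Rearranging gives the second claim. ∎

**Theorem 1 (Convergence).** *Let $A$ have full column rank, and let every $S^k$ have its eigenvalues in $[\mu,L]$ with $\mu>0$. Suppose the step-size rule is either*

*(a) APA with $s>s_*$, or*

*(b) APA⁺ with any $s\in(0,1)$.*

*Then $x^k\to x^*$ from every $x^0\ge0$.*

*Proof.* We may assume that no iterate is stationary. Write $D_k$ for the value $D(\beta^k)$ at iteration $k$. The Armijo test gives
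$$f(x^k)-f(x^{k+1})\ge\tau D_k\ge\tfrac\tau2\|A(x^{k+1}-x^k)\|^2.$$
Hence the iterates are bounded, $D_k\to0$, and $x^{k+1}-x^k\to0$. It suffices to show that every limit point is stationary. Suppose instead that $x^k\to\bar x$ along an infinite index set $\mathcal K$, where $\bar x$ is not stationary. Let $\bar g=\nabla f(\bar x)$ and $J=\{i:\bar g_i>0\}$.

*Choosing the subsequence.* Call step $k$ a *hit* if $x_i^k>0=x_i^{k+1}$ for some $i\in J$. For large $k\in\mathcal K$, the points $x^k,\dots,x^{k+n}$ are all close to $\bar x$, so $g_i>0$ at each of them for every $i\in J$. During these $n+1$ steps, a variable in $J$ that reaches zero becomes fixed and stays at zero. So at least one of the steps is not a hit. Replacing $k$ by the index of that step, we may assume that $\mathcal K$ contains no hits.

Passing to a further subsequence, let $d^k\to\bar d$. Then $p_i^k\to\bar p_i=-\bar g_i\bar d_i$. Let $P$ and $N$ be the sums of Lemma 2 formed from $\bar p$. Since $\bar x$ is not stationary, some $j$ has $\bar g_j<0$, or has $\bar g_j>0$ and $\bar x_j>0$. This $j$ is free for large $k\in\mathcal K$. Lemma 2 therefore yields
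$$P-N\ge\mu\,\bar g_j^2>0\qquad\text{and}\qquad N\le s_*P.$$

*The accepted step is short.* For large $k\in\mathcal K$,

$$t_i^k>\beta^k\quad\text{whenever }\bar p_i>0. \tag{2.5}$$

If $\bar d_i>0$, this holds because $t_i^k=\infty$. If $\bar d_i<0$, then $i\in J$, and $i$ is free because $d_i^k\neq0$. Thus $x_i^k>0$, and (2.5) holds because step $k$ is not a hit. Now (2.1) gives $D_k/\beta^k\ge P-N-o(1)$. Since $D_k\to0$, we get $\beta^k\to0$ along $\mathcal K$.

*The preceding trial step was acceptable.* For large $k\in\mathcal K$ we have $\beta^k<\sigma$. So the next larger trial step $\beta'\le\beta^k/s$ exists, and it was rejected. Put $c=s$ in case (a) and $c=1$ in case (b). Then $t_i^k/\beta'\ge c$ whenever $\bar p_i>0$. In case (a) this is immediate from (2.5). In case (b) it follows from (2.5) because no breakpoint lies strictly between $\beta^k$ and $\beta'$. By (2.1),

$$D(\beta')/\beta'\ \ge\ cP-N-o(1),\qquad\text{where } cP-N\ge(c-s_*)P>0. \tag{2.6}$$

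On the other hand, $\|Au(\beta')\|^2/\beta'=O(\beta')\to0$. Hence $\beta'$ satisfies (2.3) for large $k\in\mathcal K$, a contradiction. ∎

By Lemma 1, for each full-column-rank problem and each $S^0$, the unmodified BFGS method with APA converges for all $s$ sufficiently close to $1$.

**Corollary 1 (Convergence with LM⁺).** *Under the same assumptions on $A$ and $S^k$, the rule LM⁺ gives $x^k\to x^*$ for every $s\in(0,1)$ and every $x^0\ge0$.*

*Proof.* Again assume that no iterate is stationary, and write $u^k=u(\beta^k)$. Here $\alpha^k=\min(1,D_k/\|Au^k\|^2)$, so (2.2) gives
$$f(x^k)-f(x^{k+1})\ge\tfrac12\alpha^kD_k\ge\tfrac12\|A(x^{k+1}-x^k)\|^2.$$
Thus the iterates are bounded, $x^{k+1}-x^k\to0$, and
$$\alpha^kD_k=\min\big(D_k,\ D_k^2/\|Au^k\|^2\big)\to0.$$

Given a non-stationary limit point, choose $\mathcal K$ as in Theorem 1. Along $\mathcal K$ we have $D_k\ge\tau\beta^k(P-N-o(1))$ and $\|Au^k\|=O(\beta^k)$. So $D_k^2/\|Au^k\|^2$ stays bounded away from zero. It follows that $D_k\to0$ along $\mathcal K$, and that $\alpha^k=1$ for large $k\in\mathcal K$.

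The derivation of (2.6) now applies with $c=1$. Since $\tau\sum_ip_i^k\to\tau(P-N)<P-N$, the rejected step $\beta'$ passes the LM⁺ test, a contradiction. ∎

**Remark.** The overview in [5] first introduces $x^{k+1}$ as the exact minimizer of $f$ on the face $\{x\ge0: x_i=0\text{ for }i\in I^k\}$, before replacing it by one projected step. Under that reading, convergence needs no condition on step-sizes or scaling. At a non-stationary $x^k$, a short step $u(\beta)$ stays in the face and lowers $f$, so $f(x^{k+1})<f(x^k)$. Since $I^k$ determines $x^{k+1}$, no fixed set recurs at non-stationary iterates. Thus $x^*$ is reached within $2^n$ steps.

## 3 Counterexamples

### 3.1 An explicit example

Let $\omega=\prod_{j\ge1}(1-8^{-j})\in(0,1)$, and take

$$A=\begin{bmatrix}1&2\\2&3\end{bmatrix},\qquad z=\begin{bmatrix}-20\omega\\14\end{bmatrix},\qquad b=Az,\qquad x^0=z+\begin{bmatrix}21\\-13\end{bmatrix}>0 .$$

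Then $Q=\begin{bmatrix}5&8\\8&13\end{bmatrix}$ and $\nabla f(x)=Q(x-z)$. Put $e=(20,-12)^T$, so that $Qe=(4,4)^T$.

**Proposition 1 (Failure of both rules).** *Run the method on this problem with $S^0=\mathrm{Id}$ and BFGS updates. Under APA with $\sigma=1$, $s=\frac12$ and any $\tau\in(0,\frac12)$, the iterates converge to a non-stationary point. Under LM with $\beta=1$, they stall at a non-stationary point.*

*Proof.* We have $g^0=(1,-1)^T$, $u(1)=(-1,1)^T$ and $D(1)=\|Au(1)\|^2=2$. Both rules take this full step, so $x^1=z+e$. With $w=(3,5)^T$, update (2.4) gives
$$S^1=\begin{bmatrix}13&-8\\-8&5\end{bmatrix}=Q^{-1}.$$
Hence $S^k=Q^{-1}$ for all $k\ge1$.

Let $\ell_k=\prod_{1\le j<k}(1-8^{-j})$, and suppose that $x^k=z+\ell_ke$, as is true for $k=1$. This point is strictly positive, so both variables are free and $d=-\ell_ke$. The only finite breakpoint is

$$t=1-\frac{\omega}{\ell_k}=1-\prod_{j\ge k}(1-8^{-j}),\qquad\text{with}\quad 8^{-k}<t<\tfrac87\,8^{-k}.$$

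By (2.1),

$$D(\beta)=\ell_k^2\,\big(80\min(\beta,t)-48\beta\big). \tag{3.1}$$

Since $80\cdot\frac87<96$, we have $D(\beta)<0$ for all $\beta\ge2\cdot8^{-k}$. APA rejects all these steps. The next trial step is $\beta=8^{-k}<t$. It satisfies $\|Au(\beta)\|^2=\beta D(\beta)\le D(\beta)$ and is accepted. Thus $x^{k+1}=z+\ell_{k+1}e$.

By induction, $x^k\to z+\omega e=(0,\,14-12\omega)^T$, where the gradient is $(4\omega,4\omega)^T$. The second variable and its partial derivative are both positive there, so the limit is not stationary.

Under LM, $D(1)<0$ at $x^1$, so $\alpha=0$. The iteration stays at the interior point $x^1$, where the gradient is $(4,4)^T$. ∎

**Remarks.** All the iterates are strictly positive, so the example survives any redefinition of the fixed set that freezes only variables equal to zero. The APA run also survives replacing the Armijo test by $f(x)-f(x+u(\beta))\ge-\tau\beta\,g^Td$, the form that [3] attributes to [6]. Indeed, the rejected steps increase $f$, and the accepted steps are not altered by the projection.

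Taking a sufficiently small constant $\beta$ does not rescue LM, even on a fixed problem. Start the example at $z+e$ with $S^0=Q^{-1}$, and let $\beta\in(0,1)$ solve $(1-\beta)^K(1-\beta/2)=\omega$ for a positive integer $K$. LM takes $K$ full steps to $z+(1-\beta)^Ke$. There $t=\beta/2$, so the computation in (3.1) gives $D(\beta)<0$, and the method stalls. These values of $\beta$ tend to zero as $K\to\infty$.

### 3.2 General parameters

The same mechanism shows that the threshold is exact and that no universal choice of parameters works.

**Lemma 3 (Jamming).** *Let $A$ be $2\times2$ and invertible. Let $e$ satisfy $e_1>0>e_2$ and $h=Qe>0$, and put $P=h_1e_1$ and $N=h_2|e_2|$. For $\omega\in(0,1)$ and $z_2>|e_2|$, set $z=(-\omega e_1,z_2)^T$ and $b=Az$. Run the BFGS method from $z+e$ with $S=Q^{-1}$. Then $\omega$ can be chosen, independently of $z_2$, to produce either of the following outcomes.*

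*(i) APA converges to the non-stationary point $z+\omega e$, provided that $N\ge sP$.*

*(ii) LM, with any prescribed $\beta>0$, stalls at the non-stationary point $z+e$.*

*Proof.* The scaling matrix remains $Q^{-1}$. At $z+\ell e$ with $\omega<\ell\le1$, both variables are free and $d=-\ell e$. Moreover,
$$t=1-\omega/\ell,\qquad D(\beta)=\ell^2\big(P\min(\beta,t)-N\beta\big).$$
For (ii), choose $\omega$ with $1-\omega<N\beta/P$, which makes $D(\beta)<0$ at $z+e$.

For (i), pick $\varepsilon\in(0,1]$ with $4\varepsilon P<\lambda_{\min}(Q)\,e_2^2$. Choose $\beta_1,\beta_2,\ldots\in T$ with $\beta_1\le\frac12$ and $\beta_{k+1}\le\varepsilon\beta_k^2$. Put $\omega=\prod_{j\ge1}(1-\beta_j)$ and $\ell_k=\prod_{1\le j<k}(1-\beta_j)$. At $z+\ell_ke$ we then have $\beta_k<t\le\beta_k+2\beta_{k+1}$.

Any trial step $\beta>\beta_k$ satisfies $\beta\ge\beta_k/s$, so $N\beta\ge P\beta_k$. Since $|u_2(\beta)|=\beta\ell_k|e_2|$,

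$$D(\beta)\le\ell_k^2P(t-\beta_k)\le2\varepsilon P\ell_k^2\beta_k^2<\tfrac12\lambda_{\min}(Q)\,e_2^2\,\ell_k^2\beta_k^2\le\tfrac12\|Au(\beta)\|^2 .$$

So $\beta$ is rejected. The step $\beta_k$ is accepted, because $\|Au(\beta_k)\|^2=\beta_kD(\beta_k)\le D(\beta_k)$. The next iterate is therefore $z+\ell_{k+1}e$. At the limit $z+\omega e$, the second variable and its partial derivative $\omega h_2$ are both positive. ∎

**Theorem 2 (Sharpness).** *Fix $\sigma>0$ and $\tau\in(0,\frac12)$. Each failure below occurs with BFGS updates, for some invertible $2\times2$ matrix $A$, some $b$, and some $x^0>0$.*

*(a) If $0<\mu<L$ and $0<s\le s_*$, APA can converge to a non-stationary point while every $S^k$ has eigenvalues $\mu$ and $L$.*

*(b) With $S^0=\mathrm{Id}$, APA can converge to a non-stationary point for any prescribed $s\in(0,1)$, and LM can stall at one for any prescribed $\beta>0$.*

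*Proof.* In both parts we specify $Q$ and take $A=Q^{1/2}$.

(a) Let $\rho=\sqrt{s_*}$. The matrix
$$\begin{bmatrix}1+\rho^2&2\rho\\2\rho&1+\rho^2\end{bmatrix}$$
has eigenvalues $(1\pm\rho)^2$, whose ratio is $L/\mu$. Let $Q$ be the multiple of it for which $Q^{-1}$ has eigenvalues $\mu$ and $L$. For $e=(1,-\rho)^T$, the vector $Qe$ is a positive multiple of $(1,\rho)^T$. Hence $N/P=\rho^2\ge s$, and Lemma 3(i) applies with $S^0=Q^{-1}$.

(b) For LM, read $\sigma$ as the prescribed $\beta$ and take any $s$. Choose $\eta>1$ with $(\eta-1)/(\eta+1)\ge s$, and put

$$a=(1,-1)^T,\quad q=(1,1)^T,\quad v=a-\eta q,\quad e=q+\eta a,\quad Q=\tfrac12\big(qq^T+vv^T/\sigma\big).$$

Then $Qe=q$, $Qa=v/\sigma$, and $N/P=(\eta-1)/(\eta+1)$. Take $z$ and $b$ from Lemma 3, with $z_2$ large enough that $x^0=z+e+(\sigma/\eta)a$ is positive.

We have $g^0=a/\eta$ and $D(\sigma)=\|Au(\sigma)\|^2=2\sigma/\eta^2$. Both rules therefore step to $x^1=z+e$. In (2.4), $u$ is parallel to $a$ and $w$ is parallel to $v$. Since $a^Tq=0$,
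$$S^1q=V^Tq=q-a\,\frac{v^Tq}{a^Tv}=e.$$
Also $S^1w=u$. Thus $S^1$ agrees with $Q^{-1}$ on the basis $\{q,w\}$, and Lemma 3 applies from $x^1$ onward. ∎

## 4 Discussion and Future Work

The convergence theorem of [5] fails because backtracking can repeatedly jump over a breakpoint. A variable then approaches zero without ever becoming fixed. For full-column-rank problems with scaling eigenvalues in $[\mu,L]$, the APA rule is guaranteed to converge precisely when $s>s_*$. Adding the breakpoints to the trial steps removes this restriction and leaves the fixed set, the direction, and the BFGS update unchanged.

We have not treated rank-deficient $A$ or rates of convergence. The threshold is a worst-case statement, and a particular problem may converge with a smaller $s$. Our APA counterexamples use specially tuned data, and it would be interesting to know whether APA converges from almost every starting point.
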